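# The limits of root-$n$ estimation of the spatial depth in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorem of Chakraborty and Chaudhuri for the empirical spatial depth requires a dual space of type 2, and hence excludes $L_p$ for $p>2$. We determine how far it can be extended. At points of depth less than one, it holds for every distribution in $L_p[0,1]$ if $1<p\le3$. If $p>3$, a single distribution violates it at every point, and no estimator of the depth of a given point is $\sqrt n$-consistent for all distributions. For $2<p<\infty$, we find the exact order of the minimax risk at a given point. Over the distributions that give the point depth at most $1/2$, it is $n^{-1/2}+(n\ln n)^{-1/(p-1)}$. Over all distributions, it is $(n\ln n)^{-1/p}$. The lower bounds hold in every smooth Banach space whose dual is separable and has no type larger than $p/(p-1)$. The upper bounds come from a new estimator of the norm of the mean of an arbitrary random element in the unit ball of $L_q$, $1<q<2$. The logarithmic gain can be destroyed by an equivalent norm.

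*Key words and phrases:* Bias reduction, minimax rate, nonsmooth functional, Rademacher type, spatial depth, uniformly convex Banach space.

## 1. Introduction

The spatial distribution [5, 10] and the spatial depth [17, 20] are defined through the derivative of a norm, so they are available for data in function spaces. Unlike several other depths, the spatial depth does not degenerate in such spaces (see [3]). Its asymptotic theory in Banach spaces was developed in [4]. Theorem 4.1 of that paper gives the asymptotic Gaussianity of the empirical depth at a point of depth less than one, when the dual space is separable, has a Fréchet differentiable norm and is of type 2. More is now known for Euclidean norms. The authors of [7] bounded the expected uniform error of the empirical depth in $\mathbb R^d$ by $4\sqrt{\pi/n}$ for every $d$. Neither result covers $L_p$ with $p>2$, where the empirical spatial distribution need not be $\sqrt n$-consistent in norm. This does not settle the matter for the depth, which is only a real-valued function of the spatial distribution.

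Estimating the depth amounts to estimating the norm of a mean. The closest earlier work concerns the power sum $\sum_j\alpha_j^q$ of a discrete distribution. The authors of [9] showed that the minimax rate for this sum is $(n\ln n)^{1-q}$ for $1<q<3/2$, whereas the plug-in rate is $n^{1-q}$, and that the parametric rate holds for $q\ge3/2$. Related results for entropies are in [1] and [21]. Both the exponent $3/2$ and the effective sample size $n\ln n$ found below originate in that problem. There, however, each observation is a unit coordinate vector. A spatial sign has dependent coordinates of both signs, whose magnitudes and laws are unknown. Norms in Gaussian models were treated in [2] and [13]. The general bounds for smooth functionals in [11] require a preliminary estimator that is $\sqrt n$-consistent in norm.

In this article, we find the minimax rate for the spatial depth of a given point in $L_p$, $2<p<\infty$, without regularity assumptions on the distribution. Section 2 contains lower bounds for arbitrary estimators in Banach spaces. In Section 3, we show that the central limit theorem in [4] extends to $L_p$ precisely for $p\le3$. In Section 4, we construct an estimator attaining the lower bound in $L_p$, which is the main step of the paper. We also give a renorming of $\ell_p$ in which no estimator improves on the rate of the empirical depth. All proofs are collected in the Appendix.

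## 2. Lower bounds for estimators of the spatial depth

Throughout, $\mathcal X$ is a smooth real Banach space with separable dual $\mathcal X^*$. We write $\mathrm{SGN}_z\in\mathcal X^*$ for the Gâteaux derivative of the norm at $z\ne0$, and put $\mathrm{SGN}_0=0$. In $L_p=L_p[0,1]$, we have $\mathrm{SGN}_z=\operatorname{sign}(z)|z|^{p-1}/\|z\|^{p-1}$. For i.i.d. $X,X_1,\dots,X_n$ with law $\mu$, let
$$S_x=E\{\mathrm{SGN}_{x-X}\},\qquad \widehat S_x=n^{-1}\sum_{i=1}^n\mathrm{SGN}_{x-X_i}.$$
The spatial depth and its empirical version are $\mathrm{SD}(x)=1-\|S_x\|$ and $\widehat{\mathrm{SD}}(x)=1-\|\widehat S_x\|$.

Fix $x\in\mathcal X$. For $0\le\rho\le1/2$, let $\mathcal P_\rho$ consist of all $\mu$ with $\mathrm{SD}(x)\le1-\rho$. Thus, $\mathcal P_0$ contains every distribution. The minimax risk is
$$\mathcal R_n(\rho)=\inf_T\sup_{\mu\in\mathcal P_\rho}E|T(X_1,\dots,X_n)-\mathrm{SD}(x)|.$$
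Unless stated otherwise, $2<p<\infty$ and $q=p/(p-1)\in(1,2)$. The rates will be expressed through
$$\beta(m,\rho)=\min\{m^{-1/p},\,(\rho m)^{-1/(p-1)}\}=\frac{m^{1-q}}{\max(\rho,m^{-1/p})^{q-1}}.$$
A Banach space is of type $r\in(1,2]$ if $E\|\sum Z_i\|^r\le C\sum E\|Z_i\|^r$ for some $C$ and all finite families of independent centered random elements. The space $L_q$ is of type $q$ and of no larger type.

**Theorem 2.1.** *Suppose that $\mathcal X^*$ is not of type $r$ for any $r>q$. There are $c>0$ and $n_0$, depending only on $p$, such that for all $n\ge n_0$ and $0\le\rho\le1/2$,*
$$\mathcal R_n(\rho)\ge c\{n^{-1/2}+\beta(n\ln n,\rho)\}.$$

In particular, $\mathcal R_n(1/2)=O(n^{-1/2})$ is possible only if $\mathcal X^*$ is of type $r$ for every $r<3/2$. If $\mathcal X^*$ has no type larger than one, there is no polynomial rate at all.

The limit theorem in [4] concerns a fixed $\mu$, while the least favorable distributions in Theorem 2.1 change with $n$. To remove this difference, we consider random curves in $L_p$ having one peak at a random location.

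Let $I_1,I_2,\dots$ be disjoint intervals in $(1/2,1]$, and let $e_j$ be a unit vector supported on $I_j$. Take a space of functions supported on $[0,1/2]$ of finite dimension $d>p$. Let $V$ be uniform on a small ball in this space, whose center has norm 2. For a probability vector $\alpha=(\alpha_j)_{j\ge1}$, let $\mu_\alpha$ be the law of
$$X=x-V-e_J,\qquad P(J=j)=\alpha_j,\tag{2.1}$$
where $J$ is independent of $V$. Since the supports are disjoint,
$$\|S_x\|^q=v_0^q+v_1^q\sum_j\alpha_j^q\tag{2.2}$$
for constants $v_0$ and $v_1>0$ not depending on $\alpha$. As the ball shrinks, $v_0$ tends to $\{2^p/(1+2^p)\}^{1/q}$. We fix its radius so that $v_0\ge1/2$, and then $\mu_\alpha\in\mathcal P_{1/2}$.

These distributions are nonatomic and have bounded support. Also, $P(\|z-V\|\le r)\le Cr^d$ for all $z$, so that
$$\sup_{z,j}E\{\|z-X\|^{-s}\mid J=j\}<\infty\qquad(0<s\le p).\tag{2.3}$$
Hence they satisfy the moment conditions of Theorem 2.2 in [4].

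**Theorem 2.2.** *Let $\mathcal X=L_p$ with $p>3$, and let $0<a_n=o((n\ln n)^{-1/(p-1)})$. For every sequence of estimators $T_n$, there is a fixed $\alpha$ such that $(T_n-\mathrm{SD}(x))/a_n$ is not bounded in probability under $\mu_\alpha$. This applies in particular to $a_n=n^{-1/2}$.*

## 3. The empirical spatial depth in uniformly convex spaces

We call $\mathcal X$ $p$-uniformly convex if $1-\|(y+z)/2\|\ge c\|y-z\|^p$ for some $c>0$ and all unit vectors $y,z$. The space $L_r$ has this property for $1<r\le p$.

**Theorem 3.1.** *Let $\mathcal X$ be $p$-uniformly convex.*

(a) *There is a constant $C$, depending on $\mathcal X$ and $p$, such that for all $n$ and $0\le\rho\le1/2$,*
$$\sup_{\mu\in\mathcal P_\rho}E|\widehat{\mathrm{SD}}(x)-\mathrm{SD}(x)|\le C\{n^{-1/2}+\beta(n,\rho)\}.$$
*In $L_p$, the reverse inequality holds for $n\ge n_0$ with another positive constant.*

(b) *If $p\le3$, then for every $\mu$ and every $x$ with $S_x\neq0$, $\sqrt n(\widehat{\mathrm{SD}}(x)-\mathrm{SD}(x))$ converges weakly to a centered Gaussian variable with variance $\operatorname{Var}\{\mathrm{SGN}_{S_x}(\mathrm{SGN}_{x-X})\}$.*

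Here $\mathrm{SGN}_{S_x}$ is the derivative of the dual norm. Part (b) covers $L_3$, whose dual is only of type $3/2$. So the exponent $3/2$ in the necessary condition following Theorem 2.1 is sharp. Beyond $p=3$, the failure of the empirical depth is not confined to a specially chosen point.

**Theorem 3.2.** *Let $\mathcal X=L_p$ with $p>3$, and let $\alpha_j$ be proportional to $1/\{j\ln^2(j+1)\}$. Under $\mu_\alpha$, we have $\sqrt n(\widehat{\mathrm{SD}}(z)-\mathrm{SD}(z))\to-\infty$ in probability for every $z\in L_p$.*

## 4. The minimax rate in $L_p$ spaces

The next theorem extends the upper bound for power sums in [9] from unit coordinate vectors to all random elements in the unit ball of $L_q$.

**Theorem 4.1.** *Let $1<q<2$. There are estimators $\widehat F_n\in[0,1]$ and a constant $C=C(q)$ with the following property. If $Y_1,\dots,Y_n$ are i.i.d. in $L_q$, with $\|Y_i\|\le1$ and mean $\theta$, then for $n\ge2$,*
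$$E\bigl|\widehat F_n-\|\theta\|^q\bigr|\le C\{\|\theta\|^{q-1}n^{-1/2}+(n\ln n)^{1-q}\}.$$

We apply this with $Y_i=\mathrm{SGN}_{x-X_i}$.

**Theorem 4.2.** *Let $\mathcal X=L_p$ with $2<p<\infty$. For $n\ge n_0$ and $0\le\rho\le1/2$,*
$$\mathcal R_n(\rho)\asymp n^{-1/2}+\min\{(n\ln n)^{-1/p},\,(\rho\,n\ln n)^{-1/(p-1)}\},$$
*with constants depending only on $p$. The estimator $1-\widehat F_n^{1/q}$ attains this rate for all such $\rho$ simultaneously.*

By Theorem 3.1(a), the empirical depth is therefore rate optimal over $\mathcal P_{1/2}$ exactly when $p\le3$. Over $\mathcal P_0$, it is suboptimal for every $p>2$.

### 4.1. Construction of the estimator

We treat each argument $t\in[0,1]$ separately. The idea is to use signed weights which, after taking expectations, become probability distributions as concentrated as if the sample were $K$ times larger. The weights have total variation at most $e^{CK}$. Integration over $t$ reduces the resulting fluctuations by a power of $n$, which allows $K=\lceil c_0\ln n\rceil$ for a small $c_0=c_0(q)>0$. The construction is meant to establish the rate, and we make no claim about its performance in moderate samples.

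Imitating a larger sample is a known idea for discrete distributions (see [8]), and the Gaussian deconvolution below is in the spirit of [13]. The additional difficulty here is the unknown scale of $Y_i(t)$. We handle it by a signed mixture of order statistics.

*Weights.* Let $\mathcal L_j$ be the Laguerre polynomials. For $0\le j\le K$, take $c_j\geq 0$ proportional to $K-j$ with $\sum c_j^2=1$. Define $w_1,\dots,w_{2K-1}$ by
$$\phi(u)=e^{-u}\Bigl\{\sum_{j<K}c_j\mathcal L_j(u)\Bigr\}^2=\sum_{k=1}^{2K-1}w_k\frac{u^{k-1}e^{-u}}{(k-1)!},\qquad u>0.$$

Next, fix a symmetric random variable $\zeta$ of variance one whose characteristic function $\psi$ is infinitely differentiable and compactly supported. A rescaled and normalized self-convolution of an even bump function is such a $\psi$. For real $m\ge1$, let $\kappa_m$ be the symmetric signed measure with Fourier transform $\psi(s/\sqrt m)e^{s^2/2}$. Also put $\kappa_0=(1-K)\delta_0+K\delta_{1/K}$.

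*Rounding and splitting.* Let $\mathbb D=\{\pm2^j:j\in\mathbb Z\}$, and attach an independent uniform variable $U_i$ on $[0,1]$ to each $Y_i$. Wherever $2^{j-1}<|Y_i(t)|\le2^j$, replace $Y_i(t)$ by
$$\operatorname{sign}(Y_i(t))\,2^j\,I\{U_i\le2^{-j}|Y_i(t)|\}.$$
The rounded curves have mean $\theta$, norm at most 2 and values in $\mathbb D\cup\{0\}$. From them, form disjoint *pilot* and *main* samples whose sizes are independent Poisson variables with mean $n/4$. If the two sizes add up to more than $n$, put $\widehat F_n=0$.

*The estimator at $t$.* Let $A_k=A_k(t)$ be the $k$th largest absolute value at $t$ in the pilot sample, with $A_k=0$ if that sample has fewer than $k$ curves. For $a\in\mathbb D$, let $N_a$ count the main curves equal to $a$ at $t$. Given a threshold $A\ge0$, define
$$m_a=K(|a|/A)^{2-q}\quad(|a|\le A),\qquad \mathbb D_A=\{a\in\mathbb D:|a|\le A,\ m_a\ge1\}.$$
The set $\mathbb D_A$ is finite, and it is empty if $A=0$.

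Given the counts, let $R_a\ge0$ be independent with $R_a^2\sim\chi^2_{2N_a+1}$. We write $E_R$ for expectation over these variables only. For $\xi=(\xi_0,(\xi_a)_{a\in\mathbb D_A})$, put
$$H_A=\sum_{|a|\le A,\ a\notin\mathbb D_A}aN_a+\sum_{a\in\mathbb D_A}\frac a2\Bigl\{(R_a+\xi_a)^2-\frac1{m_a}\Bigr\}+\xi_0\sum_{|a|>A}aN_a,$$
$$\Phi_A(t)=\int E_R|H_A|^q\,\kappa^A(d\xi),\qquad \kappa^A=\kappa_0\otimes\bigotimes_{a\in\mathbb D_A}\kappa_{m_a}.$$
Finally, let
$$\widehat G=\sum_{k=1}^{2K-1}w_k\int_0^1\Phi_{A_k(t)}(t)\,dt,$$
and let $\widehat F_n$ be the point of $[0,1]$ nearest to $(4/n)^q\widehat G$. Averaging over the rounding variables and the sample sizes gives a nonrandomized estimator with no larger risk.

### 4.2. Dependence on the norm

Suppose that $\mathcal X$ is $p$-uniformly convex and its dual has no type larger than $q$. By Theorems 2.1 and 3.1, the effective sample size in $\beta$ lies between $n$ and $n\ln n$. The space $L_p$ is at one end of this range, and the other end occurs as well.

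**Theorem 4.3.** *For $2<p<\infty$, the space $\ell_p$ has an equivalent smooth and $p$-uniformly convex norm for which $\mathcal R_n(\rho)\asymp n^{-1/2}+\beta(n,\rho)$, uniformly over $0\le\rho\le1/2$ and all large $n$.*

## Appendix: The proofs

The letters $c$ and $C$ denote positive constants that may change between occurrences. They never depend on $n$, $\rho$, $K$ or $t$. We often use $q/p=q-1=1/(p-1)$.

If $0\le s\le s'\le Cm^{1-q}$ and $s'-s\ge cm^{1-q}$, concavity gives
$$(\rho^q+s')^{1/q}-(\rho^q+s)^{1/q}\ge\frac{s'-s}{q(\rho^q+s')^{1/p}}\ge c'\beta(m,\rho).\tag{A.1}$$

**Fact A.1** ([19], Section 2.7.4). Consider two priors on a family of distributions. Suppose that $\mathrm{SD}(x)\le s$ under one and $\mathrm{SD}(x)\ge s+2\Delta$ under the other, each with prior probability at least $1-\varepsilon$. If the two marginal laws of the sample are within $\tau$ in total variation, every estimator $T$ satisfies
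$$\sup_\mu P_\mu(|T-\mathrm{SD}(x)|\ge\Delta)\ge(1-\tau)/2-\varepsilon.$$

The next lemma uses the moment matching method of [9, 13, 21]. We give a proof because we need all $q\in(1,2)$, and we need the power sums themselves to be of the same order as their difference.

**Lemma A.2.** *Put $\varepsilon_n=(n\ln n)^{1-q}$. For large $n$, there are an integer $k$, random probability vectors $\alpha^\pm$ on $\{1,\dots,k\}$ and numbers $F_\pm\ge0$ such that*

(i) *$c\varepsilon_n\le F_+-F_-\le F_+\le C\varepsilon_n$;*

(ii) *$\sum_j(\alpha_j^\pm)^q=F_\pm+o_P(\varepsilon_n)$;*

(iii) *the total variation distance between the marginal laws of $n$ draws from $\alpha^+$ and from $\alpha^-$ tends to zero.*

**Proof.** In this proof, let $K=\lceil\ln n\rceil$. Let $\varphi$ be the density on $[-\pi,\pi]$ proportional to $\{\sin(K\omega/2)/\sin(\omega/2)\}^6$. It satisfies $\varphi(\omega)\le CK\min\{1,(K|\omega|)^{-6}\}$, and $\varphi(\omega)\ge cK$ for $|\omega|\le1/K$. Being a multiple of the cube of the Fejér kernel, it has the form
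$$\varphi(\omega)=\frac1{2\pi}\sum_{|l|<3K}\gamma_le^{il\omega},\qquad\gamma_l\ge0,\qquad\sum_l\gamma_l=2\pi\varphi(0)\ge cK.$$

Let $\omega_\pm$ have the densities $\varphi(\omega)(1\pm\cos4K\omega)$, and put $U_\pm=K^2\sin^2(\omega_\pm/2)$. By orthogonality, the first $K$ moments of $U_+$ and $U_-$ agree. Their common mean $u$ satisfies $c\le u\le C$, and $EU_\pm^2\le C$.

For $m\ge2$, the $m$th Fourier coefficient of $|\sin(\omega/2)|^{2q}$ is
$$h_m=\frac{(-1)^m\Gamma(2q+1)}{4^q\Gamma(q+m+1)\Gamma(q-m+1)}=-\frac{\Gamma(2q+1)\sin\pi q}{4^q\pi}\,\frac{\Gamma(m-q)}{\Gamma(m+q+1)}\ge cm^{-1-2q}.$$
Consequently,
$$EU_+^q-EU_-^q=2K^{2q}\sum_l\gamma_lh_{4K+l}\ge c.$$

Take $k=\lceil200nK/u\rceil$ independent copies $U_j$ of $U_\pm$, and put $\alpha_j^\pm=U_j/\sum_lU_l$ and $F_\pm=k^{1-q}u^{-q}EU_\pm^q$. Then (i) holds. The second moment bound makes $U_\pm$ and $U_\pm^q$ uniformly integrable, so the weak law of large numbers gives (ii).

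Given the $U_j$, consider independent Poisson counts with means $U_j/(100K)\le K/100$. Expand the Poisson probabilities in powers of the mean. The terms of degree at most $K$ cancel between the two priors, so the distance between the two laws of one count is at most
$$\sum_{m>K}\frac{(2K/100)^m}{m!}\le\sum_{m>K}(e/50)^m\le n^{-2}.$$
The laws of the count vectors are thus within $kn^{-2}\to0$. The total count divided by $n$ tends to 2 in probability. When the total is at least $n$, listing the counted symbols in random order and keeping the first $n$ produces $n$ draws from $\alpha^\pm$. This proves (iii). ∎

**Fact A.3** (Maurey and Pisier [16]). If a Banach space has no type larger than $q\in(1,2)$, it contains a $(1+\eta)$-isomorphic copy of $\ell_q^k$ for every $k$ and every $\eta>0$.

**Proof of Theorem 2.1.** Fix $n$, take $k$ from Lemma A.2, and let $\eta>0$ be small. By the Bishop–Phelps theorem (see [6]), the norm-attaining functionals are dense in the unit sphere of $\mathcal X^*$. By smoothness, each of them equals $\mathrm{SGN}_e$ for a unit vector $e$. So Fact A.3 gives unit vectors $e_0,\dots,e_k$ with
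$$(1-\eta)|a|_q\le\Bigl\|\sum_{j=0}^ka_j\mathrm{SGN}_{e_j}\Bigr\|\le(1+\eta)|a|_q\qquad(a\in\mathbb R^{k+1}),$$
where $|\cdot|_q$ is the $\ell_q$ norm.

For $0\le s\le3/4$, let $\mu_{s,\alpha}$ put mass $(3/4\pm s)/2$ at $x\mp e_0$ and mass $\alpha_j/4$ at $x-e_j$ for $1\le j\le k$. Under this law,
$$\Bigl|\,\|S_x\|-\Bigl(s^q+4^{-q}\sum_j\alpha_j^q\Bigr)^{1/q}\Bigr|\le\eta.\tag{A.2}$$

First take $s=\rho+\eta$, so that $\mu_{s,\alpha}\in\mathcal P_\rho$, and let $\alpha=\alpha^\pm$. A sample from $\mu_{s,\alpha}$ can be simulated from $n$ draws from $\alpha$. Hence its two marginal laws are within $o(1)$, uniformly in $\rho$, $\eta$ and $\mathcal X$. For sufficiently small $\eta$, Lemma A.2, (A.1) and (A.2) separate the depths under the two priors by $c\beta(n\ln n,\rho)$, with probabilities tending to one. Fact A.1 gives $\mathcal R_n(\rho)\ge c\beta(n\ln n,\rho)$.

Next fix $\alpha$, and compare $s=3/5$ with $s=3/5+c_1n^{-1/2}$. Both laws belong to $\mathcal P_{1/2}$. Their $\chi^2$ divergence is at most $Cc_1^2/n$, so their $n$-fold products are within $1/2$ in total variation for small $c_1$. By (A.2), their depths differ by at least $cn^{-1/2}$ for small $\eta$. Fact A.1 gives $\mathcal R_n(\rho)\ge cn^{-1/2}$. ∎

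**Proof of Theorem 2.2.** We use the classical condensation of singularities argument. The probability vectors on $\mathbb N$ form a complete metric space under the $\ell_1$ distance. By (2.2), the depth $D(\alpha)$ of $x$ under $\mu_\alpha$ is continuous on this space. For each $n$, the law of the sample is continuous in total variation. Therefore, the sets
$$B_m=\{\alpha:P_\alpha(|T_n-D(\alpha)|>ma_n)\le1/4\text{ for all }n\}$$
are closed.

If the theorem were false, these sets would cover the space. By Baire's theorem, some $B_m$ would contain a ball, whose center $\alpha^0$ may be taken finitely supported. For some $\delta>0$, it would then contain $(1-\delta)\alpha^0+\delta\alpha$ for every $\alpha$.

Let $\alpha$ be $\alpha^\pm$, moved to indices outside the support of $\alpha^0$. For the resulting mixtures,
$$\|S_x\|^q=\rho_0^q+(v_1\delta)^q\sum_j(\alpha_j^\pm)^q$$
with a constant $\rho_0\in[1/2,1]$. By Lemma A.2, (A.1) and Fact A.1, for large $n$ some member of $B_m$ satisfies $P(|T_n-D|\ge c\varepsilon_n)>1/4$. This contradicts $a_n=o(\varepsilon_n)$. ∎

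**Proof of Theorem 3.1.** The dual of a $p$-uniformly convex space has modulus of smoothness of power type $q$, and it is of type $q$ (see [14], Section 1.e). Put $h=\widehat S_x-S_x$. The type inequality gives $E\|h\|^q\le Cn^{1-q}$, so the risk is at most $Cn^{-1/p}$. If $S_x\ne0$, convexity and smoothness give
$$0\le\|S_x+h\|-\|S_x\|-\mathrm{SGN}_{S_x}(h)\le\|S_x+h\|+\|S_x-h\|-2\|S_x\|\le\frac{C\|h\|^q}{\|S_x\|^{q-1}}.\tag{A.3}$$
Since $E|\mathrm{SGN}_{S_x}(h)|\le n^{-1/2}$, the upper bound in (a) follows.

For the reverse bound in $L_p$, use $\mu_{\rho,\alpha}$ with disjointly supported $e_0,\dots,e_k$ and uniform $\alpha$. Then $\|S_x\|\downarrow\rho$ as $k\to\infty$. Let $Z$ be the coefficient of $\mathrm{SGN}_{e_0}$ in $\widehat S_x$, and let $N$ count the observations other than $x\pm e_0$. We have
$$\|\widehat S_x\|\ge|(Z,N^{1/q}/n)|_q,\qquad EZ=\rho,\qquad EN^{1/q}\ge n^{1/q}E(N/n)=n^{1/q}/4.$$
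By Jensen's inequality, $E\|\widehat S_x\|\ge(\rho^q+4^{-q}n^{1-q})^{1/q}$. Now apply (A.1), and use Theorem 2.1 for the term $n^{-1/2}$.

For (b), write $\mathrm{SGN}_{x-X}-S_x$ as the sum of a centered element taking finitely many values and a centered element with $q$th moment at most $\varepsilon$. This gives $E\|h\|^q\le C_\varepsilon n^{-q/2}+C\varepsilon n^{1-q}$. Since $q<2$, we get $E\|h\|^q=o(n^{1-q})$, which is $o(n^{-1/2})$ for $q\ge3/2$. The result follows from (A.3) and the central limit theorem for $\mathrm{SGN}_{S_x}(h)$. ∎

In the next two proofs, $f(z)=|z|^q$ on $\mathbb R$.

**Proof of Theorem 3.2.** Consider the point $x+z$, and allow constants to depend on $z$. Put $Y=\mathrm{SGN}_{z+V+e_J}$ and $\theta=EY$, and let $\overline Y$ be the sample mean. Write $\|\cdot\|_j$ for the norm of $L_q(I_j)$, and $z_j$ for the norm of $z$ in $L_p(I_j)$. The formula for $\mathrm{SGN}$ and (2.3) give
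$$\|E(Y\mid J\ne j)\|_j\le Cz_j^{p-1},\qquad\|E(Y\mid J=j)\|_j\ge c\quad\text{if }z_j\le1/2.$$

For a small fixed $\varepsilon>0$, call $j$ good if $\alpha_j\le\varepsilon/n$ and $z_j^{p-1}\le\varepsilon/n$. For large $n$, the number of other indices is at most $n/\varepsilon+\|z\|^p(n/\varepsilon)^q\le n^2$. Hence the good indices have total probability at least $\sum_{j>n^2}\alpha_j\ge c/\ln n$.

For good $j$, let $B_j$ be the event that exactly one observation has $J=j$, and let $y_j=E(\overline Y\mid B_j)$. For small $\varepsilon$, with constants not depending on $\varepsilon$,
$$P(B_j)\ge n\alpha_j/2,\qquad\|y_j\|_j\ge c/n,\qquad\|\theta\|_j\le C\varepsilon/n.$$
The functional $D_j(y)=\int_{I_j}\{f(y)-f(\theta)-f'(\theta)(y-\theta)\}\,dt$ is convex and nonnegative. By Hölder's inequality, it is at least $\|y\|_j^q-q\|\theta\|_j^{q-1}\|y\|_j$. So $D_j(y_j)\ge cn^{-q}$ for small $\varepsilon$, and
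$$E\|\overline Y\|^q-\|\theta\|^q\ge\sum_{j\text{ good}}P(B_j)D_j(y_j)\ge\frac{cn^{1-q}}{\ln n}.$$

Changing one observation changes $\|\overline Y\|^q$ by at most $2q/n$, so its variance is at most $C/n$. As $q<3/2$, we get $\sqrt n(\|\overline Y\|^q-\|\theta\|^q)\to\infty$ in probability. The result follows because $f$ is increasing and Lipschitz on $[0,1]$. ∎

The following lemma collects the properties of the weights in Section 4.1.

**Lemma A.4.** (a) *The function $\phi$ is a probability density bounded by $K$, with mean $3/(2K+1)$. Further, $\sum w_k=1$ and $\sum|w_k|\le e^{CK}$.*

(b) *For $m\ge1$, $\kappa_m$ has total mass one and $\int(1+\xi^4)\,d|\kappa_m|\le e^{Cm}$. Let $R\ge0$ satisfy $R^2\sim\chi^2_{2N+1}$ given $N$, and put $B=\{(R+\xi)^2-1/m\}/2$. Then $\int E_RB\,d\kappa_m=N$. If $N$ is Poisson with mean $\lambda$, the image of $\mathrm{Law}(R)\otimes\kappa_m$ under $B$ is a probability measure with mean $\lambda$ and variance at most $2\lambda/m+C/m^2$.*

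**Proof.** (a) The Laguerre polynomials are orthonormal for $e^{-u}du$. They satisfy $|\mathcal L_j(u)|\le e^{u/2}$ for $u\geq 0$, and $u\mathcal L_j=(2j+1)\mathcal L_j-(j+1)\mathcal L_{j+1}-j\mathcal L_{j-1}$ (see [18]). Hence $\sum w_k=\int\phi=1$, $\phi\le(\sum c_j)^2\le K$, and
$$\int u\phi(u)\,du=\sum_{j<K}(j+1)(c_j-c_{j+1})^2=\frac3{2K+1}.$$
Also, $\mathcal L_j(-u)=\sum_i\binom jiu^i/i!\le5^je^{u/4}$ for $u\ge0$. Thus
$$\sum|w_k|\le\int_0^\infty e^{-u}\Bigl\{\sum c_j\mathcal L_j(-u)\Bigr\}^2du\le2K\,25^K.$$

(b) The Fourier transform of $\kappa_m$ is supported in $|s|\le C\sqrt m$. Both it and its sixth derivative have $L_1$ norm at most $e^{Cm}$. So $\kappa_m$ has a density bounded in absolute value by $e^{Cm}/(1+\xi^6)$. Its moments of orders 0, 1 and 2 are $1$, $0$ and $1/m-1$, which gives $\int E_RB\,d\kappa_m=N$.

For Poisson $N$, the mixture representation of the noncentral $\chi^2$ law shows that $R$ is distributed as $|\sqrt{2\lambda}+Z|$ with $Z$ standard Gaussian. The absolute value can be dropped because $\kappa_m$ is symmetric. Moreover, $N(0,1)*\kappa_m$ is the law of $\zeta/\sqrt m$. So the image measure is the law of
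$$\lambda+\zeta\sqrt{2\lambda/m}+(\zeta^2-1)/(2m).\qquad∎$$

**Fact A.5** (Poincaré inequality; [12], Chapter 18). Let $\Xi$ be an integrable function of a Poisson process with intensity $\nu$, and let $D_y\Xi$ be its increment when a point $y$ is added. Then $\operatorname{Var}\Xi\le E\int(D_y\Xi)^2\nu(dy)$.

**Proof of Theorem 4.1.** The two sample sizes add up to more than $n$ with probability at most $e^{-cn}$, and $\widehat F_n\in[0,1]$. We may therefore regard the two samples as independent Poisson processes. Their common intensity $\nu$ has mass $n/4$ and is carried by $\{\|y\|\le2\}$. Using jointly measurable versions of the curves, put
$$\Theta(t)=\int y(t)\,\nu(dy)=\frac n4\theta(t),\qquad M(t)=\int|y(t)|^q\,\nu(dy).$$
Then $\int M(t)\,dt\le n$. With $\delta=(2-q)/32$, we shall prove for every integer $K\ge1$ that
$$E\bigl|\widehat G-\|\Theta\|^q\bigr|\le C\sqrt n\,\|\Theta\|^{q-1}+CnK^{1-q}+e^{CK}n^{1-\delta}.\tag{A.4}$$
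The theorem follows on taking $K=\lceil c_0\ln n\rceil$ with $Cc_0\le\delta/2$ and dividing by $(n/4)^q$.

*Step 1: preliminary bounds.* Fix $t$ with $0<M(t)<\infty$ and suppress it from the notation. The remaining $t$ contribute nothing, almost surely. The counts $N_a$ are independent Poisson variables with means $\lambda_a$, where $\sum a\lambda_a=\Theta$ and $\sum|a|^q\lambda_a=M$. Put
$$T_A=\sum_{|a|>A}aN_a,\qquad\Lambda(A)=\sum_{|a|>A}\lambda_a,\qquad\tau(A)=\sum_{|a|>A}|a|\lambda_a.$$
We have $E|N_a-\lambda_a|^q\le E|N_a-\lambda_a|+\operatorname{Var}N_a\le3\lambda_a$. The type $q$ inequality in $\mathbb R$ and Hölder's inequality give
$$E|T_A-ET_A|^q\le CM,\qquad|ET_A|^q\le\tau(A)^q\le M\Lambda(A)^{q-1}.\tag{A.5}$$

Let $Q(u)=\inf\{A\ge0:\Lambda(A)\le u\}$, and let $\Gamma_k$ be a gamma variable with shape $k$ and scale one. The number of pilot values exceeding $A$ in absolute value is Poisson with mean $\Lambda(A)$. Hence
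$$A_k\overset d=Q(\Gamma_k),\qquad\Lambda(Q(u))\le u,\qquad\int_0^\infty Q(u)^q\,du=M.\tag{A.6}$$
The density of $\Gamma_k$ is bounded by one. So, for $k<2K$,
$$EA_k^q\le M,\qquad E\tau(A_k)^q\le2KM,\qquad E\{1+\Lambda(A_k)\}^q\le CK^2.\tag{A.7}$$

The $m_a$ decrease geometrically with the dyadic level, so $\sum_{a\in\mathbb D_A}m_a\le CK$. Writing $|\xi|$ for the largest absolute coordinate of $\xi$, we get from Lemma A.4(b) that
$$\int(1+|\xi|)^4\,d|\kappa^A|\le e^{CK}.\tag{A.8}$$

*Step 2: removing the linear term.* Let $g(z)=f(z)-f(\Theta)-f'(\Theta)(z-\Theta)$. Since $f'$ is Hölder continuous with exponent $q-1$,
$$0\le g(z)\le C|z-\Theta|^q,\qquad|g(z+h)-g(z)-g'(z)h|\le C|h|^q,\tag{A.9}$$
$$|g(z+h)-g(z)|\le C|h|\{|z-\Theta|^{q-1}+|h|^{q-1}\}.\tag{A.10}$$
The measure $\kappa_0$ has mass one and mean one. Together with Lemma A.4(b), this gives $\int E_RH_A\,d\kappa^A=T_0$ for every $A$. Define
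$$\Psi_A=\int E_R\,g(H_A)\,d\kappa^A,\qquad\Xi_k=\int_0^1\Psi_{A_k(t)}(t)\,dt.$$
Since $\sum w_k=1$,
$$\widehat G-\|\Theta\|^q=\int_0^1f'(\Theta)(T_0-\Theta)\,dt+\sum_kw_k\Xi_k.\tag{A.11}$$
The first term is centered, with variance $\int\langle f'(\Theta),y\rangle^2\nu(dy)\le Cn\|\Theta\|^{2(q-1)}$. This accounts for the first term in (A.4).

*Step 3: fluctuations due to the main sample.* Define $W_A\geq0$ by $W_A^q=\int E_R|H_A-\Theta|^q\,d|\kappa^A|$. We have
$$H_A-\Theta=(T_0-\Theta)+(\xi_0-1)T_A+\sum_{a\in\mathbb D_A}\frac a2\Bigl\{R_a^2-2N_a+2R_a\xi_a+\xi_a^2-\frac1{m_a}\Bigr\}.$$
Here $E(R_a^2-2N_a)^2=4\lambda_a+3$ and $ER_a^2=2\lambda_a+1$. So the expression in braces has root mean square at most $C(1+|\xi|)^2(1+\sqrt{\lambda_a})$. Since $\lambda_a\le M|a|^{-q}$,
$$\sum_{|a|\le A}|a|(1+\sqrt{\lambda_a})\le C(A+M^{1/2}A^{1-q/2})\le C(A+M^{1/q}).$$
Thus (A.5) and (A.8) give $EW_A^q\le e^{CK}\{M+A^q+\tau(A)^q\}$. By (A.7),
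$$E\int_0^1W_{A_k}^q\,dt\le e^{CK}n.\tag{A.12}$$
Since $|\Psi_A|\le CW_A^q$, this also justifies our uses of Fubini's theorem.

Now add a curve $y$ with $y(t)=a$ to the main sample. If $a\notin\mathbb D_A$, then $H_A$ changes by $a$ or by $\xi_0a$. If $a\in\mathbb D_A$, we may replace $R_a^2$ by $R_a^2+\chi$ with an independent $\chi\sim\chi_2^2$, and then $R_a$ increases by at most $\sqrt\chi$. In all cases, $H_A$ changes by at most $|a|(1+\chi)(1+|\xi|)$. From (A.8), (A.10) and Hölder's inequality,
$$|D_y\Psi_A|\le e^{CK}\{|y(t)|W_A^{q-1}+|y(t)|^q\}.$$
Hölder's inequality in $t$ then yields
$$|D_y\Xi_k|\le e^{CK}\Bigl\{\Bigl(\int_0^1W_{A_k}^q\,dt\Bigr)^{1/p}+1\Bigr\}.$$
Apply Fact A.5 conditionally on the pilot sample, and use (A.12) and $2/p<1$. This gives
$$E|\Xi_k-E(\Xi_k\mid\text{pilot})|\le e^{CK}n^{1/2+1/p}\le e^{CK}n^{1-\delta}.\tag{A.13}$$

*Step 4: the bias.* For nonrandom $A\geq0$, put $b(A)=E\Psi_A$. By Lemma A.4(b) and the independence of the counts,
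$$b(A)=(1-K)Eg(Z_A)+KEg(Z_A+T_A/K).\tag{A.14}$$
Here $Z_A$ is an ordinary random variable, independent of $T_A$, with mean $\Theta-ET_A$. The levels with $m_a<1$ contribute $a^2\lambda_a\le a^2\lambda_a/m_a$ to its variance. Therefore,
$$\operatorname{Var}Z_A\le C\sum_{|a|\le A}a^2\Bigl(\frac{\lambda_a}{m_a}+\frac1{m_a^2}\Bigr)\le C\Bigl(\frac{A^{2-q}M}K+\frac{A^2}{K^2}\Bigr).\tag{A.15}$$
Note that $(A^{2-q}M/K)^{q/2}=(K^{-q}A^q)^{1-q/2}(K^{1-q}M)^{q/2}$. Young's inequality gives
$$E|Z_A+ET_A-\Theta|^q\le C(K^{-q}A^q+K^{1-q}M).$$

By (A.9) and (A.14), $b(A)$ is within $CK^{1-q}E|T_A|^q$ of $E\{g(Z_A)+g'(Z_A)ET_A\}$. The latter is within $C|ET_A|^q$ of $Eg(Z_A+ET_A)$. Using (A.5) and (A.9), we conclude that
$$|b(A)|\le C\{K^{1-q}M+K^{-q}A^q+\tau(A)^q\}.\tag{A.16}$$

The weights $w_k$ combine the gamma densities into the nonnegative density $\phi$. So (A.5), (A.6) and Lemma A.4(a) give
$$\Bigl|\sum_kw_kEb(A_k)\Bigr|=\Bigl|\int b(Q(u))\phi(u)\,du\Bigr|\le C\Bigl\{K^{1-q}M+K^{-q}KM+M\Bigl(\int u\phi(u)\,du\Bigr)^{q-1}\Bigr\}.$$
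The right-hand side is at most $CK^{1-q}M$. Integrating over $t$, we obtain
$$\Bigl|\sum_kw_kE\Xi_k\Bigr|\le CnK^{1-q}.\tag{A.17}$$

*Step 5: fluctuations due to the pilot sample.* We have $E(\Xi_k\mid\text{pilot})=\int b(A_k)\,dt$. Put $\varepsilon=n^{-1/16}$ and $s=s(t)=\varepsilon M^{1/q}$. We first replace $A_k$ by $A_k\vee s$.

Let $A\le s$, and write $B=M^{1/q}\{1+\Lambda(A)\}$ and $[Z]_q=(E|Z|^q)^{1/q}$. Realize $Z_A$ and $Z_s$ independently of all the counts. The means of $Z_A-Z_s$ and $T_A-T_s$ are at most $s\Lambda(A)$ in absolute value. Also, $\operatorname{Var}(T_A-T_s)\le s^{2-q}M$. With (A.5) and (A.15), this gives
$$[Z_A-Z_s]_q+[T_A-T_s]_q\le C\varepsilon^{1-q/2}B,\qquad[Z_s-\Theta]_q+[T_s]_q\le CB.$$
By (A.10), (A.14) and Hölder's inequality, $|b(A)-b(s)|\le CK\varepsilon^{1-q/2}B^q$. Hence (A.7) yields
$$E\int_0^1|b(A_k)-b(A_k\vee s)|\,dt\le CK^3\varepsilon^{1-q/2}n=CK^3n^{1-\delta}.\tag{A.18}$$

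For $A\ge s$, we have $M\le\varepsilon^{-q}A^q$ and $\tau(A)\le MA^{1-q}\le\varepsilon^{-q}A$. So (A.16) gives $|b(A)|\le C\varepsilon^{-4}A^q$. If adding a curve $y$ to the pilot sample changes $A_k\vee s$ at $t$, both the old and the new value are at most $|y(t)|$. Therefore,
$$\Bigl|D_y\int_0^1b(A_k\vee s)\,dt\Bigr|\le C\varepsilon^{-4}\|y\|^q\le Cn^{1/4}.$$
By Fact A.5, this integral has standard deviation at most $Cn^{3/4}$.

Combining this with (A.13) and (A.18), we get $E|\Xi_k-E\Xi_k|\le e^{CK}n^{1-\delta}$ for every $k<2K$. Since $\sum|w_k|\le e^{CK}$, (A.4) follows from (A.11) and (A.17). ∎

**Proof of Theorem 4.2.** The lower bound is Theorem 2.1. For the upper bound, put $r=\|S_x\|$ and $m=n\ln n$. We have
$$|\widehat F_n^{1/q}-r|\le\min\{|\widehat F_n-r^q|^{1/q},\ r^{1-q}|\widehat F_n-r^q|\}.$$
If $r\ge m^{-1/p}$, the second bound and Theorem 4.1 give a risk of at most $C\{n^{-1/2}+\beta(m,r)\}$.

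If $r<m^{-1/p}$, Theorem 4.1 and the inequality $n^{-1/2}\le Cm^{-1/p}$ give $E|\widehat F_n-r^q|\le Cm^{1-q}$. The first bound then gives a risk of at most $Cm^{-1/p}=C\beta(m,r)$. Finally, $\beta(m,r)\le\beta(m,\rho)$ on $\mathcal P_\rho$. ∎

**Proof of Theorem 4.3.** For each $n$, let $k=Bn$, where the integer $B\geq2$ satisfies $eB\le e^{B/200}$. By the Gilbert–Varshamov argument, there is a binary linear code of length $k$ and minimum distance greater than $n$ with at most $\sum_{i\le n}\binom ki\le(eB)^n$ cosets. Its dual code gives a set $\mathcal C\subset\{-1,1\}^k$ with $|\mathcal C|\le e^{k/200}$, such that any $n$ coordinates of a uniform element of $\mathcal C$ are independent uniform signs (see [15]).

Let $E_n$ be $\mathbb R^k$ with the norm defined by
$$\|z\|^p=|z|_p^p+\omega(z)^p,\qquad\omega(z)=4k^{-1/q}\Bigl(\sum_{\sigma\in\mathcal C}|\langle\sigma,z\rangle|^k\Bigr)^{1/k}.$$
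Note that $\omega(z)\le5k^{-1/q}\max_{\sigma\in\mathcal C}|\langle\sigma,z\rangle|\le5|z|_p$. Let $\mathcal X$ be the $\ell_p$ sum of a line $\mathbb Re_0$, with $\|e_0\|=1$, and the spaces $E_n$. It is $\ell_p$ with an equivalent norm, and it is smooth because each summand is smooth. Clarkson's inequality for $|\cdot|_p^p$ and the convexity of $\omega^p$ show that it is $p$-uniformly convex. By Theorems 2.1 and 3.1, it remains to prove that $\mathcal R_n(\rho)\ge c\beta(n,\rho)$.

Every $\sigma\in\mathcal C$ has dual norm $\|\sigma\|_*\le k^{1/q}/4$. Suppose instead that $\sigma$ is uniform on $\{-1,1\}^k$. By Hoeffding's inequality, $\max_{\sigma'\in\mathcal C}|\langle\sigma',\sigma\rangle|\le k/5$ with probability at least $1-2e^{k/200-k/50}$. On this event, $\omega(\sigma)\le k^{1/p}$, and so $\|\sigma\|_*\ge k/\|\sigma\|\ge k^{1/q}/\sqrt2$.

The coordinate functionals $f_j$ on $E_n$ satisfy $(1+5k^{-1/q})^{-1}\le\|f_j\|_*\le1$. Choose unit vectors $u_j\in E_n$ with $\mathrm{SGN}_{u_j}=f_j/\|f_j\|_*$. Let $\mu_\sigma$ put mass $(3/4\pm\rho)/2$ at $x\mp e_0$ and mass $1/(4k)$ at each $x-\sigma_ju_j$. Since $\|\cdot\|_*\le|\cdot|_q$, we have, uniformly in $\sigma$,
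$$\|S_x\|^q=\rho^q+\bigl|\,\|\sigma\|_*/(4k)+o(k^{-1/p})\bigr|^q.$$
In particular, $\mu_\sigma\in\mathcal P_\rho$.

Consider the uniform priors on $\mathcal C$ and on $\{-1,1\}^k$. By (A.1), they separate the depths by $c\beta(n,\rho)$ with probabilities tending to one. A sample of size $n$ depends on at most $n$ coordinates of $\sigma$, selected independently of $\sigma$. So its marginal law is the same under both priors, and Fact A.1 completes the proof. ∎
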